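# AN ODE-BASED METHOD FOR TAME MONOTONE NCP: A NONEMPTY BOUNDED SOLUTION SET REPLACES BOUNDED LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence proofs for least squares methods, including the ODE-based method of Zhou and Ou, usually assume a bounded level set. This paper removes that assumption for continuously differentiable monotone problems that are tame (for example, semialgebraic) and have a nonempty bounded solution set. For nonlinear complementarity problems of this kind, a smoothing ODE-based method on the ordinary Fischer-Burmeister function has bounded iterates from every starting point, and all their accumulation points are solutions. It solves one linear system per iteration, measures steps in the variable $x+F(x)$, and checks the linearization error in its line search. Convergence is superlinear under the usual nonsingularity condition. For equations of the same kind with uniformly continuous Jacobian, the classical Levenberg-Marquardt method has bounded iterates without any modification. A $C^\infty$ monotone example in $R^3$ shows that tameness cannot be dropped, and a polynomial example shows that monotonicity cannot be weakened to the $P_0$ property.

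AMS Mathematics Subject Classification: 90C33, 65H10, 47H05, 03C64.

*Key words and phrases*: nonlinear complementarity problem, ODE-based method, Levenberg-Marquardt method, o-minimal structure, global convergence.

## 1. Introduction

Given a $C^1$ mapping $F:R^n\to R^n$, the problem NCP(F) asks for $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1.1}$$

The Fischer-Burmeister function turns (1.1) into an equation $\Phi(x)=0$. Many methods then decrease $\psi=\frac12\|\Phi\|^2$ or a smoothed version of it. Zhou and Ou [1] do so with an ODE-based step, which is a step of Levenberg-Marquardt type, combined with a line search. Their global theorem assumes that a level set of $\psi$ determined by the starting point is bounded. Without that assumption, they need the iterates to have an accumulation point [1, Remark 4.2]. The global theorems for the Levenberg-Marquardt method in [2, 3] likewise describe accumulation points without producing one.

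The assumption can fail for monotone problems with a unique solution. It already fails for $n=1$, $F\equiv1$ and $x^0=-1$. For equations, it fails for large levels whenever the mapping is bounded, as the gradient of a logistic loss is.

The established remedies change what is computed. One can penalize the Fischer-Burmeister function [4], regularize $F$ [5, 6], or add projection steps [7]. These remedies need no tameness, but they leave open whether least squares descent is stable by itself. Results on pure descent, such as the linear rates in [8, 9], use regularity conditions that bound the gradient of the merit function from below.

We answer this question for monotone problems with a nonempty bounded solution set. The answer depends on whether the data are *tame*, that is, definable in an o-minimal structure. This class contains the semialgebraic mappings and those built from them with $\exp$ and $\log$.

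1. For tame monotone $C^1$ equations $G(p)=0$, the Levenberg-Marquardt method with Armijo steps has bounded iterates if $G'$ is uniformly continuous. So does steepest descent on $\frac12\|G\|^2$, called Hamiltonian gradient descent in [9], if $G$ is uniformly continuous (Theorem 4.2).
2. For tame monotone NCP(F), the method of Section 3 has bounded iterates whose accumulation points are all solutions (Theorem 4.3). No growth or Lipschitz condition is imposed.
3. Each of the three methods can diverge on a strictly monotone $C^\infty$ problem in $R^3$ with a unique solution (Theorem 6.1).

To our knowledge these statements are new. Convergence theorems for tame functions, such as that of Josz [10], start from bounded trajectories, whereas here boundedness is the conclusion.

The proof plays two facts against each other. Monotonicity forces each step to make a nonacute angle with the residual vector, so the iterates can escape only by winding. Tameness prevents winding at infinity. For continuous gradient trajectories, statements of the second kind go back to Kurdyka, Mostowski and Parusiński [11] and Grandjean [12]. We need one for Armijo sequences, which may zigzag. We borrow the curve of minimal gradients from Kurdyka [13] and D'Acunto and Kurdyka [14]. We also use the stratification argument for chain rules from [15, 16]; Schechtman [17] treats limits of definable gradients in a related way.

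Section 2 collects the tools and Section 3 states the algorithm. Sections 4 and 5 treat global and superlinear convergence. Section 6 contains the counterexamples.

## 2. Preliminaries

For $\varepsilon\ge0$ let

$$\varphi_\varepsilon(a,b)=\sqrt{a^2+b^2+2\varepsilon}-a-b,\qquad \Phi_\varepsilon(x)=\big(\varphi_\varepsilon(x_i,F_i(x))\big)_{i=1}^n,\qquad \psi_\varepsilon=\tfrac12\|\Phi_\varepsilon\|^2 .$$

The zeros of $\Phi=\Phi_0$ are the solutions of (1.1), and

$$\|\Phi_\varepsilon(x)-\Phi(x)\|\le\sqrt{2n\varepsilon}. \tag{2.1}$$

A mapping $G$ is *monotone* if $\langle G(p)-G(q),p-q\rangle\ge0$ for all $p,q$. If $F$ is a $P_0$ function, in particular if it is monotone, then $\Phi_\varepsilon'(x)$ is nonsingular for $\varepsilon>0$ [1, Lemma 3.2]. We use Minty's theorem [18]: if $G$ is continuous and monotone and $\eta>0$, then $G+\eta I$ is a bijection of $R^n$.

**Lemma 2.1.** Let $G:R^n\to R^n$ be continuous and monotone, with nonempty bounded zero set.

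(i) There are $\kappa>0$ and finitely many points $q_j$ with $\max_j\langle G(q_j),u\rangle\ge\kappa\|u\|$ for all $u$.

(ii) Suppose that $\langle\tilde G(p)-G(q),p-q\rangle$ is bounded below over all $p,q$, for example $\tilde G=G$. Then $\{p:\|\tilde G(p)\|\le\kappa/2\}$ is bounded.

*Proof.* Let $G(p^*)=0$. Suppose that $u\ne0$ and $\langle G(q),u\rangle\le0$ for all $q$. For $\bar p=p^*+tu$ with $t\ge0$, we get $\langle G(q),q-\bar p\rangle\ge0$ for all $q$. Taking $q=\bar p-sG(\bar p)$ and $s\downarrow0$ gives $G(\bar p)=0$. This contradicts boundedness of the zero set. Compactness of the unit sphere now gives (i).

For (ii), choose $j$ for $u=p$. Then $\|\tilde G(p)\|\,\|p-q_j\|\ge\kappa\|p\|-C$ with $C$ independent of $p$. □

The next lemma shows that $-\Phi_\varepsilon$ is monotone in the variable $p=x+F(x)$. An analogous inequality for the natural residual underlies projection and contraction methods [19].

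**Lemma 2.2.** Let $F$ be $C^1$ and monotone. Then $x\mapsto x+F(x)$ is a $C^1$ diffeomorphism of $R^n$. The mappings defined by $G_\varepsilon(x+F(x))=-\Phi_\varepsilon(x)$ satisfy

$$\langle G_\varepsilon(p)-G_{\varepsilon'}(q),p-q\rangle\ge\tfrac12\|G_\varepsilon(p)-G_{\varepsilon'}(q)\|^2-n(\sqrt\varepsilon-\sqrt{\varepsilon'})^2. \tag{2.2}$$

If (1.1) has a nonempty bounded solution set, then every $G_\varepsilon$ has a nonempty bounded zero set.

*Proof.* The first claim follows from Minty's theorem and the nonsingularity of $I+F'$. Write $G_\varepsilon=p-r$, where $r_i=\sqrt{x_i^2+F_i^2+2\varepsilon}$. Let $\Delta$ denote differences between the two arguments in (2.2). The triangle inequality in $R^3$ and $\langle\Delta x,\Delta F\rangle\ge0$ give

$$\|\Delta r\|^2\le\|\Delta x\|^2+\|\Delta F\|^2+2n(\sqrt\varepsilon-\sqrt{\varepsilon'})^2\le\|\Delta p\|^2+2n(\sqrt\varepsilon-\sqrt{\varepsilon'})^2 .$$

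Substituting $\Delta r=\Delta p-\Delta G$ proves (2.2).

For the last claim, $G_0$ has a nonempty bounded zero set, so $\{\|G_\varepsilon\|\le\kappa/2\}$ is bounded by Lemma 2.1(ii). Let $G_0(p^*)=0$, and let $p_\eta$ solve $G_\varepsilon(p)+\eta(p-p^*)=0$. By (2.2), $\eta\|p_\eta-p^*\|^2\le n\varepsilon$, and hence $\|G_\varepsilon(p_\eta)\|^2\le\eta n\varepsilon$. As $\eta\downarrow0$, the points $p_\eta$ therefore stay bounded and accumulate at a zero of $G_\varepsilon$. □

Fix an o-minimal structure on the real field [20], and call its definable sets and mappings *tame*. A family is tame if it is definable jointly with its parameter. We use the following facts.

- **(T1)** A point can be chosen tamely from each member of a tame family of nonempty sets [20].
- **(T2)** For a tame family of functions of one variable there is an $N$ with the following property. The domain of each member splits into at most $N$ points and open intervals, and on each interval the function is $C^1$ and monotone [20].
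- **(T3)** A tame set is a finite union of $C^1$ cells. Projection onto the leading coordinates maps each cell submersively onto a $C^1$ cell [20].
- **(T4)** A Hausdorff limit of members of a bounded tame family of compact sets is tame [21].

Call a tame set $\Gamma\subset R^m\times R\times R^m$ *isotropic* if $z'=\langle\xi,y'\rangle$ along every tame $C^1$ curve $(y,z,\xi)$ in $\Gamma$. The basic example is the set of triples (point, value, gradient) of a tame $C^1$ function on a submanifold.

**Lemma 2.3.** Let $\{\Gamma_a\}$ be a tame family of isotropic sets, and let $(y_j,z_j,\xi_j):[0,1]\to\Gamma_{a_j}$ be step functions. Assume that $y_j(0)$ and $z_j$ are uniformly bounded, each $z_j$ is nonincreasing, $\xi_j$ is bounded in $L^2$, and

$$y_j(t)-y_j(0)+\int_0^t\xi_j\to0\quad\text{uniformly in }t.$$

Then, along a subsequence, $y_j\to y$ uniformly, $z_j\to z$ pointwise and $\xi_j\to\xi$ weakly in $L^2$. Here $y$ is absolutely continuous, and

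$$y'=-\xi,\qquad z'=-\|\xi\|^2\quad\text{almost everywhere}. \tag{2.3}$$

*Proof.* Weak compactness and Helly's theorem give everything except the formula for $z'$.

Map $R^{2m+1}$ onto its open unit ball by a semialgebraic homeomorphism, and take closures of the images of the $\Gamma_{a_j}$. Extract a Hausdorff convergent subsequence and apply (T4). We obtain a tame set $\Gamma$ that contains all cluster points of sequences taken from the $\Gamma_{a_j}$. Moreover, $\operatorname{dist}(\cdot,\Gamma_{a_j})\to0$ uniformly on compact subsets of $\Gamma$.

We claim that $\Gamma$ is isotropic. Let $(\bar y,\bar z,\bar\xi)$ be a tame $C^1$ curve in $\Gamma$ on a compact interval. Given $\delta>0$, (T1) gives a tame mapping $(\tilde y,\tilde z,\tilde\xi)$ into some $\Gamma_a$ that stays within $\delta$ of this curve. We make the choice tame in $(a,\delta)$. By (T2) the mapping has at most $N$ pieces that are $C^1$ with monotone coordinates, where $N$ does not depend on $\delta$. In particular its variation is bounded independently of $\delta$. On each piece, integration by parts gives

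$$\int d\tilde z=\int\langle\tilde\xi,d\tilde y\rangle=\int\langle\bar\xi,d\tilde y\rangle+O(\delta)=\int\langle\bar\xi,d\bar y\rangle+O(\delta).$$

Summing over the pieces and letting $\delta\to0$ yields $\int d\bar z=\int\langle\bar\xi,d\bar y\rangle$. This holds on every subinterval, which proves the claim.

Let $\mathcal C$ be a cell of $\Gamma$ and $\mathcal D$ its projection to the $(y,z)$-space. By (T3), tangent vectors of $\mathcal D$ lift to velocities of tame curves in $\mathcal C$. Hence every tangent vector $(\dot y,\dot z)$ of $\mathcal D$ satisfies $\dot z=\langle\eta,\dot y\rangle$ for each $\eta$ in the fibre of $\mathcal C$ over its base point.

The set of $t$ with $(y(t),z(t))\in\mathcal D$ has at most countably many isolated points. At its other points, the derivative $(y'(t),z'(t))$ is tangent to $\mathcal D$ whenever it exists. Thus, for almost every $t$,

$$z'(t)=\langle\eta,y'(t)\rangle\quad\text{whenever }(y(t),z(t),\eta)\in\Gamma .$$

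Put $e_j=\langle\xi_j,y'\rangle-z'$. It follows that $e_j\mathbf 1_{\{\|\xi_j\|\le K\}}\to0$ almost everywhere for each $K$. By the $L^2$ bound, $e_j\to0$ in measure. On any set where $y'$ and $z'$ are bounded, $e_j$ is bounded in $L^2$ and so tends to $0$ in $L^1$. Passing to the weak limit gives $z'=\langle\xi,y'\rangle=-\|\xi\|^2$. □

**Notation.** Norms are Euclidean, except for $\|\cdot\|_1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. Algorithm

**Algorithm M**

**Step 0.** Choose $x^0\in R^n$, $\rho\in(0,1)$, $\sigma\in(0,\frac12)$ and $\varepsilon_{-1}\in(0,\frac1{8n}]$. Set $k:=0$.

**Step 1.** If $\Phi(x^k)=0$, stop. Otherwise let $\varepsilon_k$ be the largest of the numbers $4^{-j}\varepsilon_{k-1}$, $j=0,1,\dots$, such that

$$\sqrt{2n\varepsilon_k}\le\min\{\tfrac12\|\Phi(x^k)\|,\ \|\Phi(x^k)\|^2\}. \tag{3.1}$$

**Step 2.** Put $J_k=\Phi'_{\varepsilon_k}(x^k)$, $W_k=I+F'(x^k)$ and $h_k=\|\Phi_{\varepsilon_k}(x^k)\|^{-1}$. Solve

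$$\Big(J_k^TJ_k+\frac1{h_k}W_k^TW_k\Big)d_k=-J_k^T\Phi_{\varepsilon_k}(x^k). \tag{3.2}$$

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ satisfying

$$\psi_{\varepsilon_k}(x^k+\alpha d_k)\le\psi_{\varepsilon_k}(x^k)+\sigma\alpha\nabla\psi_{\varepsilon_k}(x^k)^Td_k, \tag{3.3}$$

$$\|F(x^k+\alpha d_k)-F(x^k)-\alpha F'(x^k)d_k\|\le\frac{\alpha\|W_kd_k\|}{\sqrt{1+\|x^k\|}}. \tag{3.4}$$

**Step 4.** Set $x^{k+1}=x^k+\alpha_kd_k$ and $k:=k+1$. Go to Step 1.

**Remark 3.1.** The merit function is that of [1], and a rejected trial step never leads to a second linear system. Apart from a simpler update of $\varepsilon_k$, there are three changes. The damping matrix is $W_k^TW_k$ in place of $I$. The time step $h_k$ is tied to the residual, as in [3], in place of being doubled and halved. Finally, (3.4) is added as a local error test.

**Lemma 3.1.** If $F$ is a $P_0$ function, then Algorithm M is well defined, and

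$$\tfrac12\|\Phi(x^k)\|\le\|\Phi_{\varepsilon_k}(x^k)\|\le\tfrac32\|\Phi(x^k)\|. \tag{3.5}$$

*Proof.* Inequality (3.5) follows from (2.1) and (3.1). The matrices $J_k$ and $W_k$ are nonsingular, so $d_k$ is a nonzero descent direction and $W_kd_k\neq0$. Both (3.3) and (3.4) therefore hold for small $\alpha$. □

From now on we assume that the methods under study generate infinite sequences.

## 4. Global convergence

We first treat an equation $G(p)=0$ under the following assumption.

**A** The mapping $G:R^n\to R^n$ is tame, monotone and $C^1$, and its zero set is nonempty and bounded.

For $\omega\ge0$ consider the manifold $\mathcal M=\{Y=(p,\omega G(p))\}\subset R^{2n}$ and the function $f(Y)=\frac12\|G(p)\|^2$ on it. With $J=G'(p)$, the gradient of $f$ in the induced metric is

$$\operatorname{grad}f=(v,\omega Jv),\qquad v=(I+\omega^2J^TJ)^{-1}J^TG(p). \tag{4.1}$$

Write $\hat G=(G(p),0)\in R^{2n}$. For $q=G(p)-\omega^2Jv$ we have $v=J^Tq$. Since $J$ is positive semidefinite,

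$$\langle\hat G,\operatorname{grad}f\rangle=\langle q,J^Tq\rangle+\omega^2\langle Jv,v\rangle\ge0. \tag{4.2}$$

**Lemma 4.1.** Let Assumption A hold. If $\omega=0$, let $G$ also be uniformly continuous. Suppose that $Y^k=(p^k,\omega G(p^k))$ and $g^k=\operatorname{grad}f(Y^k)\ne0$ satisfy

$$Y^{k+1}=Y^k-a_kg^k+o(a_k\|g^k\|),\qquad f(Y^k)-f(Y^{k+1})\ge c\,a_k\|g^k\|^2, \tag{4.3}$$

where $\{a_k\}$ is positive and bounded. Then $\{Y^k\}$ is bounded.

*Proof.* Suppose not. Put $f_k=f(Y^k)$ and $\ell_k=a_k\|g^k\|$. Then $\ell_k^2\le C(f_k-f_{k+1})$, so $\ell_k\to0$.

Choose $B$ larger than $\|G(p^0)\|$ and all the $\|G(q_j)\|$ of Lemma 2.1. Define

$$S(p,p')=\sup\{\langle G(q),p\rangle:\ \|G(q)\|\le B\},\qquad (p,p')\in R^{2n}.$$

This function is convex, positively homogeneous and $B$-Lipschitz, and $S(p,p')\ge\kappa\|p\|$. Below, $R\to\infty$ along a sequence, and constants do not depend on $R$.

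*Step 1. Selecting a part of the sequence.* By (T1), choose $\gamma_R(\nu)$, tamely in $(R,\nu)$, as a minimizer of $\|\operatorname{grad}f\|$ on

$$\{Y\in\mathcal M:\ \|Y\|\le R,\ f(Y)=\nu\},$$

whenever this compact set is nonempty. By (T2), the domain of $\gamma_R$ consists of at most $N$ points and open intervals. On each interval $\gamma_R$ is $C^1$, and its coordinates and $\|\gamma_R'\|_1$ are monotone.

Consider the iterates from the first one with $\|Y^k\|>\sqrt R$ up to, but excluding, the first one with $\|Y^k\|>R$. Since $G(p^k)$ is bounded, $S$ increases along them by at least $\kappa R/2$ for large $R$. Since $f_k$ decreases strictly, they split into at most $N$ consecutive groups, according to the piece containing $f_k$. A single step changes $S$ by $o(1)$. So there is a group, belonging to an open interval, along which $S$ increases by at least $cR$. We work only with this group. Its first index tends to infinity with $R$.

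On this interval choose a sign vector $b\in\{\pm1\}^{2n}$ with $w:=\|\gamma_R'\|_1=\langle b,\gamma_R'\rangle$. Put

$$w_k=w(f_k),\qquad Z_k=\langle b,\gamma_R(f_k)\rangle,\qquad \xi_k=w_kg^k .$$

Differentiating $f(\gamma_R(\nu))=\nu$ gives $1\le\|\operatorname{grad}f(\gamma_R(\nu))\|\,w(\nu)$. By the minimality of $\gamma_R$,

$$\|\xi_k\|\ge1. \tag{4.4}$$

Also $Z_k$ decreases and $|Z_k|\le CR$.

The triples $(Y^k,Z_k,\xi_k)$ consist of points, values and gradients of $\langle b,\gamma_R\circ f\rangle$. They therefore lie in a member of a fixed tame family of isotropic sets. We enlarge this family by all transformations

$$(Y,Z,\xi)\mapsto\big((Y-Y_0)/\Delta,\ (Z-Z_0)/\Delta,\ \xi\big),\qquad\Delta>0,$$

which preserve isotropy.

*Step 2. An energy bound.* Call step $k$ *good* if $w_{k+1}\ge w_k/2$, and *bad* otherwise. Set $\tau_k=a_k/w_k$ for good steps and $\tau_k=0$ for bad ones. For a good step, monotonicity of $w$ gives

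$$Z_k-Z_{k+1}\ge\tfrac12w_k(f_k-f_{k+1})\ge c\,\tau_k\|\xi_k\|^2 .$$

Together with (4.4), this yields

$$\sum\tau_k\le\sum_{\rm good}\ell_k\le\sum\tau_k\|\xi_k\|^2\le CR. \tag{4.5}$$

If there is a bad step, then $w_k$ is nonincreasing throughout the group. Hence

$$\ell_k^2\le C(f_k-f_{k+1})\le C(Z_k-Z_{k+1})/w_{k+1}\le CR/w_{k+1}.$$

Each bad step at least halves $w_k$, and we distinguish three cases.

- Bad steps with $w_{k+1}\ge R$ contribute $O(1)$ to $\sum\ell_k$, by a geometric series.
- Bad steps with $w_k\le1$ have $\|g^k\|\ge1$ by (4.4). Then $\ell_k\le C(f_k-f_{k+1})$, so they also contribute $O(1)$.
- There are at most $\log_2R+2$ other bad steps.

Thus $\sum_{\rm bad}\ell_k=O(\log R)$. By (4.3) and (4.5), the errors $e_k=\|Y^{k+1}-Y^k+\tau_k\xi_k\|$ have a sum $E=o(R)$.

Start a clock at $0$ and put $t_{k+1}=t_k+\tau_k$. Let $T$ be the final time. Let $(Y,Z,\xi)(t)$ equal $(Y^k,Z_k,\xi_k)$ on $[t_k,t_{k+1})$, and the last triple of the group at $t=T$. Let $\hat G(t)$ be the corresponding value of $\hat G$. With $\ell^*=\max\ell_k=o(1)$,

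$$\Big\|Y(t)-Y(s)+\int_s^t\xi\Big\|\le2\ell^*+\sum_{s<t_{k+1}\le t}e_k. \tag{4.6}$$

The increase of $S$ gives $cR\le\|Y(T)-Y(0)\|\le\sqrt{CRT}+o(R)$. Therefore $cR\le T\le CR$.

*Step 3. Averaging over short blocks.* Divide $(0,T]$ into equal blocks $(s,s+\Delta]$, with $\sqrt{\ell^*}\le\Delta\le2\sqrt{\ell^*}$. Fix $K>1$. Call a block *regular* if

$$Z(s)-Z(s+\Delta)\le K\Delta,\qquad\int_s^{s+\Delta}\|\xi\|^2\le K\Delta,\qquad\sum_{s<t_{k+1}\le s+\Delta}e_k\le\Delta\sqrt{E/T}.$$

By Markov's inequality, the other blocks fill a fraction at most $C/K+o(1)$ of $[0,T]$. Let $\zeta(t)$ be the mean of $\xi$ over the block containing $t$ if that block is regular, and $0$ otherwise. We claim that, uniformly over regular blocks,

$$\|\zeta\|^2\le\frac{Z(s)-Z(s+\Delta)}\Delta+o(1),\qquad\langle\hat G(t),\zeta\rangle\ge-o(1). \tag{4.7}$$

Take any sequence of regular blocks with $R\to\infty$. By (4.6), Lemma 2.3 applies to

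$$t\mapsto\Big(\frac{Y(s+t\Delta)-Y(s)}\Delta,\ \frac{Z(s+t\Delta)-Z(s)}\Delta,\ \xi(s+t\Delta)\Big).$$

A limit $(\tilde y,\tilde z,\tilde\xi)$ satisfies

$$\tilde z(0)-\tilde z(1)\ge-\int_0^1\tilde z'=\int_0^1\|\tilde\xi\|^2\ge\Big\|\int_0^1\tilde\xi\Big\|^2 .$$

So no sequence of regular blocks violates the first part of (4.7) by a fixed amount.

On a regular block, $Y$ varies by $o(1)$. So does $\hat G$, because either $\omega>0$ or $G$ is uniformly continuous. Averaging (4.2) over the block proves the second part.

*Step 4. The limit at large scale.* Apply Lemma 2.3 to $(Y(Tt)/T,\ Z(Tt)/T,\ \xi(Tt))$, and call the limit $(y,z,\bar\xi)$. Then $S(y(1))>S(y(0))$. Since $S\circ y$ is absolutely continuous, there is a $t^*\in(0,1)$ at which

$$y'(t^*)=-u,\qquad z'(t^*)=-\|u\|^2,\qquad (S\circ y)'(t^*)=\beta>0$$

for some vector $u$.

Let $\hat g=(g,0)$ be any cluster point of $\hat G(Tt)$ as $t\to t^*$ and $R\to\infty$. Divide $\langle G(p)-G(q),p-q\rangle\ge0$ by $T$, where $p$ is the first component of $Y(Tt)$ and $q$ is fixed. In the limit, taking the supremum over $q$ with $\|G(q)\|\le B$, we obtain $\langle\hat g,y(t^*)\rangle\ge S(y(t^*))$. On the other hand, $\langle\hat g,\cdot\rangle\le S$ by the definition of $S$.

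Thus $S(y(t))-\langle\hat g,y(t)\rangle$ has a minimum at $t^*$, and so $\langle\hat g,u\rangle=-\beta$. It follows that

$$\langle\hat G(Tt),u\rangle\le-\beta/2\qquad\text{for }t\text{ near }t^*\text{ and }R\text{ large}. \tag{4.8}$$

Take a short interval $I=[s_1,s_2]$ containing $t^*$ in its interior, with $z$ continuous at $s_1$ and $s_2$. By (4.5) and the Cauchy-Schwarz inequality, irregular blocks contribute at most $CK^{-1/2}+o(1)$ to $\int_0^1\|\xi(Tt)\|dt$. Hence

$$\Big\|\int_I\zeta(Tt)\,dt-\big(y(s_1)-y(s_2)\big)\Big\|\le CK^{-1/2}+o(1).$$

Summing the first part of (4.7) gives $\int_I\|\zeta(Tt)\|^2dt\le z(s_1)-z(s_2)+o(1)$. Consequently

$$\int_I\|\zeta(Tt)-u\|^2dt\le D(I)+CK^{-1/2}+o(1),$$

where

$$D(I)=z(s_1)-z(s_2)-2\langle u,y(s_1)-y(s_2)\rangle+|I|\,\|u\|^2 .$$

The second part of (4.7) and (4.8) now give

$$-o(1)\le\int_I\langle\hat G(Tt),\zeta(Tt)\rangle dt\le-\tfrac\beta2|I|+B|I|^{1/2}\big(D(I)+CK^{-1/2}+o(1)\big)^{1/2}.$$

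Let $R\to\infty$ and then $K\to\infty$. We obtain $D(I)\ge\beta^2|I|/(4B^2)$. But the values of $y'(t^*)$ and $z'(t^*)$ give $D(I)=o(|I|)$ as $I$ shrinks to $t^*$. This is a contradiction. □

**Theorem 4.2.** Let Assumption A hold. From any $p^0$, let $p^{k+1}=p^k+\alpha_kd_k$, where $\alpha_k$ is the largest number in $\{1,\rho,\rho^2,\dots\}$ satisfying the Armijo condition for $\frac12\|G\|^2$. With $J_k=G'(p^k)$, consider two cases.

(a) $G'$ is uniformly continuous, and $(J_k^TJ_k+h_k^{-1}I)d_k=-J_k^TG(p^k)$ with $h_k=h\|G(p^k)\|^{-\delta}$, $h>0$, $\delta\ge0$.

(b) $G$ is uniformly continuous, and $d_k=-J_k^TG(p^k)$.

In both cases $\{p^k\}$ is bounded, and its accumulation points are stationary for $\frac12\|G\|^2$. If $G'$ is everywhere nonsingular, then $p^k$ converges to the unique zero of $G$.

*Proof.* In case (b), boundedness is Lemma 4.1 with $\omega=0$.

In case (a), $\|G(p^k)\|$ decreases. If its limit is $0$, Lemma 2.1(ii) applies. Otherwise $h_k\to\bar h\in(0,\infty)$. Put $\omega=\sqrt{\bar h}$ and $|d|_k=\|(d,\omega J_kd)\|$. The Armijo condition gives a decrease of at least $c\alpha_k|d_k|_k^2$, so $\alpha_k|d_k|_k\to0$. By uniform continuity of $G'$,

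$$Y^{k+1}-Y^k=\alpha_k(d_k,\omega J_kd_k)+o(\alpha_k|d_k|_k). \tag{4.9}$$

Let $v_k$ be given by (4.1) at $p^k$. Diagonalizing $J_k^TJ_k$ shows that

$$|d_k+\bar hv_k|_k\le|h_k/\bar h-1|\,|\bar hv_k|_k .$$

So (4.3) holds for large $k$ with $a_k=\bar h\alpha_k$, and Lemma 4.1 gives boundedness.

Near a nonstationary point, the direction is a continuous descent direction, and $\alpha_k$ is bounded away from zero. The merit function then falls by a fixed amount at each visit, so such a point is not an accumulation point. If $G'$ is nonsingular, stationary points are isolated zeros. The zero set of a continuous monotone mapping is convex, so there is exactly one. □

**Theorem 4.3.** Let $F$ be tame, monotone and $C^1$, and let (1.1) have a nonempty bounded solution set. Then, for every $x^0$, the sequence generated by Algorithm M is bounded and $\Phi(x^k)\to0$. In particular it has accumulation points, and each of them solves (1.1).

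*Proof.* Suppose first that $\varepsilon_k=\varepsilon$ for all large $k$. By (3.1), (3.3) and (3.5), $\|\Phi_\varepsilon(x^k)\|$ decreases to a positive limit. Hence $h_k\to\bar h\in(0,\infty)$. By Lemma 2.2, $G=G_\varepsilon$ satisfies Assumption A.

Put $p^k=x^k+F(x^k)$ and $\hat d_k=W_kd_k$. Since $G'(p^k)=-J_kW_k^{-1}$, system (3.2) says that $\hat d_k$ is the direction of Theorem 4.2(a) for $G$ at $p^k$. Condition (3.3) gives a decrease of at least $c\alpha_k|\hat d_k|_k^2$, with $|\cdot|_k$ formed from $G'(p^k)$. Thus $\alpha_k\hat d_k\to0$. Monotonicity of $F$ gives

$$\|d_k\|^2+\|F'(x^k)d_k\|^2\le\|\hat d_k\|^2 .$$

We also have

$$F(x^{k+1})-F(x^k)-\alpha_kF'(x^k)d_k=o(\alpha_k\|\hat d_k\|).$$

Along subsequences with $\|x^k\|\to\infty$, this follows from (3.4). Along bounded subsequences, it follows from continuity of $F'$.

The gradient of $\varphi_\varepsilon$ is bounded and Lipschitz on $R^2$. Therefore (4.9) holds with $\hat d_k$ and $G'(p^k)$. As in Theorem 4.2, $\{p^k\}$ is bounded, and hence so is $\{x^k\}$.

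At an accumulation point we have $\Phi_\varepsilon\ne0$, so $\nabla\psi_\varepsilon\ne0$. Near that point, (3.3) and (3.4) hold for all $\alpha$ below a fixed positive number. Then $\psi_\varepsilon$ falls by a fixed amount infinitely often, which is impossible.

So $\varepsilon_k$ is reduced infinitely often, and $\varepsilon_k\to0$. At an index $k$ where it is reduced, $\varepsilon_{k-1}$ violates (3.1). Hence $\Phi(x^k)\to0$ along these indices. For any large $l$, let $k\le l$ be the last such index. By (3.3) and (3.5),

$$\|\Phi(x^l)\|\le2\|\Phi_{\varepsilon_k}(x^l)\|\le2\|\Phi_{\varepsilon_k}(x^k)\|\le3\|\Phi(x^k)\|.$$

Thus $\Phi(x^l)\to0$. Lemma 2.1(ii), applied to $G_0$, gives boundedness. □

**Remark 4.1.** Theorem 4.3 makes no claim about unbounded solution sets, or about the algorithm of [1] with its original damping. The matrix $W_k$ is what brings (4.2) into play, and the rule for $h_k$ makes the metric converge.

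## 5. Superlinear convergence

The changes in Algorithm M preserve the local rate. The argument is the standard one for semismooth Levenberg-Marquardt methods [22].

At a solution $x^*$, the set $\partial_C\Phi(x^*)$ consists of the matrices

$$\operatorname{diag}(a_i-1)+\operatorname{diag}(b_i-1)F'(x^*).$$

Here $(a_i,b_i)$ is the unit vector along $(x_i^*,F_i(x^*))$ if this pair is nonzero. Otherwise it is any point of the closed unit disc.

**Theorem 5.1.** In the setting of Theorem 4.3, suppose that all matrices in $\partial_C\Phi(x^*)$ are nonsingular at an accumulation point $x^*$. Then $\alpha_k=1$ for large $k$, and $x^k\to x^*$ Q-superlinearly.

*Proof.* Consider indices for which $e=x^k-x^*$ is small. By (3.1), $\sqrt{\varepsilon_k}=O(\|e\|^2)$. All limits of $J_k$ as $e\to0$ lie in $\partial_C\Phi(x^*)$, so $J_k^{-1}$ is bounded. We have

$$\Phi_{\varepsilon_k}(x^k)=J_ke+o(\|e\|). \tag{5.1}$$

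In components with $(x_i^*,F_i(x^*))\ne0$, this follows from smoothness. In the others, it follows from $|\varphi_\varepsilon(q)-\nabla\varphi_\varepsilon(q)^Tq|\le\sqrt{2\varepsilon}$ for $q\in R^2$.

Since $h_k^{-1}=O(\|e\|)$, relations (3.2) and (5.1) give $e+d_k=o(\|e\|)$. Hence $\psi_{\varepsilon_k}(x^k+d_k)=o(\|e\|^2)$, whereas $\psi_{\varepsilon_k}(x^k)\ge c\|e\|^2$. Also $\nabla\psi_{\varepsilon_k}(x^k)^Td_k\ge-2\psi_{\varepsilon_k}(x^k)$. As $\sigma<\frac12$, condition (3.3) holds with $\alpha=1$. So does (3.4), because $d_k\to0$.

Thus $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$ whenever $x^k$ is near $x^*$. Induction completes the proof. □

## 6. Examples

**Theorem 6.1.** Fix Algorithm M with $n=3$, or either method of Theorem 4.2, with any admissible parameters. There is a $C^\infty$ mapping $F:R^3\to R^3$ with the following properties.

(i) $F'(x)$ is positive definite everywhere and tends to $0$ at infinity. In particular, $F$ and $F'$ are uniformly continuous.

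(ii) The origin is the only solution of NCP(F) and of $F(x)=0$.

(iii) From some starting point, the method takes only unit steps and $\|x^k\|\to\infty$. Here the methods of Theorem 4.2 are applied to $G=F$.

*Proof.* We build a twisted monotone mapping and place the iterates on a widening helix. We then adjust the Jacobians at those points.

*The base mapping.* Let $e=(1,1,1)^T/\sqrt3$, $Q=2I-ee^T$, $\Omega x=e\times x$ and $\varrho(x)=\sqrt{1+x^TQx}$. Put

$$F_0=\nabla(\varrho-\varrho^{1/2})+\varrho^{-5/4}\,\Omega x .$$

For $v\ne0$ let $a=\langle\nabla\varrho,v\rangle$, $b=\langle\Omega x,v\rangle/\varrho$ and $D=v^TQv-a^2$. We have $Q\Omega x=2\Omega x$, $\Omega x\perp x$ and $\|\Omega x\|\le\varrho/\sqrt2$. Split off the component of $v$ along $\Omega x$, and apply the Cauchy-Schwarz inequality for $Q$ to the rest. This gives $D>0$ and $D\ge4b^2$. Therefore

$$v^TF_0'v\ge\tfrac14\varrho^{-3/2}a^2+\tfrac12\varrho^{-1}D-\tfrac58\varrho^{-5/4}|a|\sqrt D>0,$$

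because $(5/8)^2<1/2$. Also $F_0(0)=0$, $F_0$ is bounded, and $F_0'=O(1/\varrho)$.

*The helix.* For Algorithm M, let $H=-\Phi_\varepsilon$, formed with $F_0$ and $\varepsilon=\varepsilon_{-1}$. For the other two methods, let $H=F_0$. Take a unit vector $m(\theta)\perp e$ with $m'=\Omega m$, and consider

$$x=t\big(e+\mu\,m(-t^{1/3})\big),\qquad 0.4\le\mu\le0.6,\quad t\text{ large}.$$

All coordinates of $x$ are at least $ct$. Hence $H-F_0=O(t^{-1})$ and $(H-F_0)'=O(t^{-2})$. The two terms of $F_0$ are orthogonal, and their norms do not depend on the angle. It follows that

$$\|H\|^2=\frac{1+4\mu^2}{1+2\mu^2}+E(t,\mu),\qquad E,\ \partial_\mu E=O(t^{-1/2}),\quad\partial_tE=O(t^{-3/2}).$$

By the implicit function theorem, the equation $\|H\|^2=\frac43+t^{-1/12}$ defines $\mu(t)\to\frac12$, with $\mu'=O(t^{-13/12})$. The resulting curve satisfies

$$x'(t)=-\tfrac13t^{-2/3}\,\Omega x+O(1).$$

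Since $\langle F_0,\Omega x\rangle\ge ct^{3/4}$, we get $\langle H,x'\rangle\le-ct^{1/12}$ for large $t$.

Take $t_0$ large and put $t_{k+1}=t_k+t_k^{-11/6}$, so that $t_k\to\infty$. Let $x^k=x(t_k)$. Writing $t=t_k$, $s=x^{k+1}-x^k$ and $H_k=H(x^k)$, we have

$$\|s\|=O(t^{-3/2}),\qquad\langle H_k,s\rangle\le-ct^{-7/4},\qquad\|H_k\|^2-\|H_{k+1}\|^2\ge ct^{-35/12}. \tag{6.1}$$

*The Jacobians.* For $z\in R^3$ define

$$M(z)=\frac{H_kz^T-zH_k^T+\langle z,H_k\rangle I}{\|H_k\|^2}.$$

Then $M(z)^TH_k=z$, and $M(z)$ is positive definite if $\langle z,H_k\rangle>0$. Suppose that $F(x^k)=F_0(x^k)$ and $F'(x^k)=M=M(z)$. The direction (3.2) equals $s$ exactly when

$$J^T(H_k+Js)+\lambda W^TWs=0. \tag{6.2}$$

Here $\lambda=1/h_k$, $W=I+M$ and $J=A_1+A_2M$. The matrices $A_1=O(t^{-2})$ and $A_2=I+O(t^{-1})$ are diagonal and independent of $z$. For Theorem 4.2(a), the same equation applies with $J=M$ and $W=I$. In both cases $\lambda$ lies between two positive constants.

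On the ball $\|z+\lambda s\|\le t^{-3/2}$, the left side of (6.2) is $z+\lambda s+O(t^{-2})$. Brouwer's theorem gives a solution $z=-\lambda s+O(t^{-2})$. For Theorem 4.2(b), take $z=-s$.

In every case, (6.1) gives $\langle z,H_k\rangle\ge ct^{-7/4}-Ct^{-2}>0$. So $M_k=M(z)$ is positive definite, and $M_k=O(t^{-3/2})$.

*Interpolation.* Choose disjoint small balls about the $x^k$. Choose smooth cutoffs $0\le\chi_k\le1$ supported in these balls and equal to $1$ near $x^k$, with $\|\nabla\chi_k(x)\|\,\|x-x^k\|\le\eta_k$. Slowly varying functions of $\log\|x-x^k\|$ achieve this for any $\eta_k>0$. Set

$$F(x)=F_0(x)+\sum_k\chi_k(x)\big(M_k-F_0'(x^k)\big)(x-x^k).$$

If the radii and the $\eta_k$ are small enough, then on the $k$th ball $F'$ is as close as we wish to the segment joining $F_0'(x^k)$ and $M_k$. This proves (i). Since $F(0)=0$ and $F$ is strictly monotone, (ii) follows.

Finally, $F(x^k)=F_0(x^k)$ and $F'(x^k)=M_k$, so the direction at $x^k$ is $s$. The Armijo condition asks for a decrease of $O(t^{-3})$, and (6.1) provides $ct^{-35/12}$, which is larger. The left side of (3.4) is $O(\|s\|/t)$, so (3.4) holds too. Since $\|\Phi(x^k)\|>1$, Step 1 leaves $\varepsilon$ unchanged. The method therefore generates $\{x^k\}$. □

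The base mapping $F_0$ is semialgebraic, so all three methods converge on it from every starting point. Yet its merit function decreases along the same unbounded helix. Tameness and monotone decrease alone therefore do not give boundedness. The form of the steps in Lemma 4.1 matters as well.

**Example 6.2.** Theorem 4.3 fails for polynomial $P_0$ functions. With $u=x_1/20$, let

$$F(x)=\big(u,\ -1-200(u-1)^2(2u-1)\big)^T.$$

This is a $P_0$ function, because $F_1$ increases strictly in $x_1$ and neither component depends on $x_2$. The only solution of NCP(F) is $0$.

Start Algorithm M at $x^0=(20,20)^T$, where $\|\Phi_{\varepsilon_{-1}}(x^0)\|<1.5$. For $u\ge\frac12$ and every $\varepsilon\ge0$ we have $\|\Phi_\varepsilon\|\ge|F_2|\ge1$. So $\varepsilon_k$ does not change while $u\ge\frac12$.

Suppose that $|u_k-1|\le0.1$ and $\|\Phi_{\varepsilon_k}(x^k)\|<1.5$. System (3.2) gives $\|W_kd_k\|^2\le\|\Phi_{\varepsilon_k}(x^k)\|$. The first component of $W_kd_k$ is $\frac{21}{20}$ times that of $d_k$, so $|u_{k+1}-1|\le0.2$. Descent then gives

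$$1+120(u_{k+1}-1)^2\le|F_2(x^{k+1})|<1.5,$$

and hence $|u_{k+1}-1|\le0.1$. By induction, $\|\Phi(x^k)\|\ge1$ for all $k$.
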